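# Sequential Detection of Interacting Faults with Many Neighbors: Optimal Delays and a Threshold for the Value of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the interacting fault model of Rajagopal, Nguyen, Ergen and Varaiya, a stream shared by two subsystems changes when the first of them fails. In a fixed network such streams are known to give no first order reduction in the delay of detecting a given fault. We determine what they give when a subsystem has a growing number $N$ of neighbors. We assume i.i.d. geometric fault times with tail exponent $d$, fixed densities satisfying a moment condition, and $\log N=o(L)$, where $L=|\log\alpha|$ and $\alpha\to0$ is the false alarm level. We find the optimal delay to first order without communication and, on graphs of minimum degree $N$, with unlimited communication. For $N\ge L$, no procedure on any graph has mean delay of smaller order than $L^2/N$. On regular graphs, exchanging alarms attains this order. Without communication there is a phase transition: when $N/L\to\infty$, the order $L^2/N$ is attainable if and only if the divergence of the pre-change shared density from the post-change one exceeds $d$. Below this threshold the loss is polynomial, and the degree needed for bounded delay has an explicit exponent strictly between 2 and 3.

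## I. INTRODUCTION

A sensor can be diagnosed by comparing it with its neighbors. Each comparison is ambiguous, because either sensor may be responsible for a discrepancy, and the natural remedy is to compare with many neighbors. This paper asks how many are needed, and whether they have to communicate.

**Single faults.** Suppose a stream changes from density $f_0$ to $f_1$ at a time $\lambda$ with $\mathbb P(\lambda>n)=e^{-dn}$. Write $q=D(f_1\|f_0)$ and $L=|\log\alpha|$. The least mean delay at false alarm probability $\alpha\to0$ is asymptotic to
$$\frac{L}{q+d},\tag{1}$$
and a threshold on the posterior probability attains it [3], [5].

**Interacting faults.** Rajagopal, Nguyen, Ergen and Varaiya [1] give each of two subsystems a private stream, and add a shared stream that changes at the earlier of the two faults. They observe that the posterior rule without communication does not improve on (1). They propose a procedure, STIE, in which a subsystem discards the shared stream when the other raises its alarm, and they leave general graphs open. Amini and Nguyen [2] later proved, for bounded log-likelihood ratios, that on every fixed graph (1) is optimal even for a rule that sees all the data. In that setting, a first order improvement therefore requires a network that grows with $L$.

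### A. Our contributions

We work with i.i.d. geometric fault times and fixed densities, under the moment conditions of Section VII-A. The subsystem of interest has $N$ neighbors, with $\log N=o(L)$.

Theorem 1 gives the first order optimal delay without communication, for every moment of the delay. Theorem 3 gives a lower bound for all procedures on all graphs. That bound is attained, including its constant, when every vertex has degree at least $N$. Both formulas reduce to (1) exactly when $N=o(L)$.

For $N\ge L$ the general lower bound on the mean delay has order $L^2/N$. Adding up the divergences of $N$ streams would suggest $L/N$. The reason for the extra factor is that a shared stream is useful only while the neighbor still works. With probability of order $L/N$, a subsystem outlives all but a small multiple of $L$ of its neighbors, and its fault then takes time of order $L$ to detect. Theorem 4 shows that on regular graphs the order $L^2/N$ is attained when the only messages are the alarms, as in STIE.

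Without messages, a subsystem must also work out which neighbors still function. Let $q_0$ be the divergence of the pre-change shared density from the post-change one. Even when a neighbor is working, the prior adds $d$ per step to the log odds that it has failed, while the data subtract only $q_0$ on average. Theorem 2 identifies the consequence. When $N/L\to\infty$, the optimal mean delay without communication has order
$$L\left(\frac{L}{N}\,\log^b\frac NL\right)^{d/\gamma},$$
with explicit $\gamma\in[d,2d)$ and $b\in\{0,\frac12,\frac32\}$. On regular graphs, communication is thus worth

- at most a constant factor if $q_0>d$,
- a factor of order $\sqrt{\log(N/L)}$ if $q_0=d$,
- a positive power of $N/L$ if $q_0<d$.

### B. Related work

The closest results are [1] and [2], which keep the network fixed. The simulations in [2] show a larger gain at the center of a star than at its leaves. Our theorems quantify this dependence on the degree. The idea of discarding a shared stream after a neighbor's alarm, used in Section IV-B, comes from [1].

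Detection with many streams is studied in [6], [7] and surveyed in [8]. In [6], [7] the streams do not change under the null hypothesis. Here every shared stream eventually changes under the null, in exactly the way the fault would change it. A single nuisance change is treated in [9], and signaling through stopping decisions in [10].

Our converses use the change of measure of Lai [4] and Tartakovsky and Veeravalli [5]. The exponents $\gamma$ and $b$ arise because the information in a shared stream reduces to the survival probability of a branching process in a random environment. The regimes of that probability are classical. They are due to Kozlov [11] in the critical case and go back to Afanasyev and Dekking in the subcritical cases; see [12]–[14]. We claim no novelty for this estimate (Lemma 3), and include a short proof that needs no nonlattice condition.

### C. Paper organization

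Section II states the problem. Sections III and IV treat detection without and with information exchange. Section V gives examples and Section VI discusses what remains open. Section VII contains the assumptions and proofs, and the Appendix contains three supporting lemmas.

## II. PROBLEM STATEMENT AND NOTATION

The subsystems are the vertices of a finite simple graph $G$. Subsystem 1 has degree $N\ge1$. The fault times $\lambda_i$ are independent, with
$$\pi(k)=\mathbb P(\lambda_i=k)=\rho s^{k-1}\quad(k\ge1),\qquad s=1-\rho=e^{-d}.$$
Given the fault times, all observations are independent. The private observation $X^i_n$ has density $f_0$ for $n<\lambda_i$ and $f_1$ otherwise. For an edge $ij$, the shared observation $Z^{ij}_n$ has density $g_0$ for $n<\lambda_i\wedge\lambda_j$ and $g_1$ otherwise. Put
$$q=D(f_1\|f_0),\quad q_0=D(g_0\|g_1),\quad q_1=D(g_1\|g_0),\quad r=\log(g_1/g_0),$$
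and let $\tau$ be the total variation distance between $g_0$ and $g_1$.

For $1\le k\le\infty$, $\mathbb P_k$ is the law with $\lambda_1=k$ and the other fault times drawn from the prior. Throughout,
$$L=|\log\alpha|,\qquad x=1+N/L.$$
Limits are taken as $\alpha\to0$, and $G$ and $N$ may depend on $\alpha$. The symbol $\asymp$ means equality up to positive constant factors. Constants never depend on $\alpha$, $N$ or $G$.

**Definition 1** (Information patterns). *A stopping time for subsystem $i$ is **localized** if it uses only $X^i$ and the streams $Z^{ij}$. In an **alarm exchange** procedure, the decision of subsystem $i$ at time $n$ may also use the times of the alarms its neighbors raised before $n$. A **centralized** stopping time may use all streams in the network.*

### A. Performance metrics

**Definition 2** (False alarm and delay). *Fix $m\ge1$. A stopping time $\nu$ for subsystem $i$ has level $\alpha$ if $\mathbb P(\nu<\lambda_i)\le\alpha$. Its delay is $D_m(\nu)=\mathbb E[((\nu-\lambda_i)^+)^m]$. We write $D_m^{\rm loc}$ and $D_m^{\rm cen}$ for the infima of the delay over localized and centralized stopping times of level $\alpha$ for subsystem 1.*

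Conditioning on $\nu\ge\lambda_i$, as in [1], changes the delay by a factor of at most $1/(1-\alpha)$. Both optimal delays will be expressed through
$$\Psi_m(H)=\sum_{k\ge1}\pi(k)\left[\frac{(L-H_k)^+}{q+d}\right]^m .\tag{2}$$
Here $H_k$ is the total evidence that the shared streams supply about a fault at time $k$.

## III. DETECTION WITHOUT INFORMATION EXCHANGE

### A. The optimal localized delay

Let $Q_k$ be the law under $\mathbb P_k$ of one entire shared stream $(Z^{1j}_n)_{n\ge1}$, and define
$$I_k=D(Q_k\|Q_\infty).$$
Although the stream is infinitely long, $I_k$ is finite, because the neighbor could have failed at time $k$ instead.

**Theorem 1** (Localized delay). *Under Assumptions VII.1 and VII.2, on every graph,*
$$D_m^{\rm loc}=(1+o(1))\,\Psi_m(NI).$$
*This delay is attained by stopping when the posterior probability of $\{\lambda_1\le n\}$, given the streams of subsystem 1, first reaches $1-\alpha$.*

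For $N=1$ this is the rule examined in [1, Theorem 1].

### B. A phase transition

Define the strictly convex function $M$ and the exponent $\gamma$ by
$$M(\theta)=e^{-\theta d}\int g_0^{1+\theta}g_1^{-\theta},\qquad \mu=\min_{0\le\theta\le1}M(\theta),\qquad\gamma=d-\log\mu .$$
Since $M'(0)=q_0-d$, we have $\gamma=d$ exactly when $q_0\ge d$. Jensen's inequality gives $M(\theta)\ge e^{\theta(q_0-d)}$, so $\gamma<2d$. Set
$$b=\begin{cases}0,&M'(0)>0\ \text{ or }\ M'(1)<0,\\ 1/2,&M'(0)=0\ \text{ or }\ M'(1)=0,\\ 3/2,&M'(0)<0<M'(1).\end{cases}$$

**Theorem 2** (Order of the localized delay). *Under Assumptions VII.1 and VII.2, $I_k\asymp e^{-\gamma k}k^{-b}$ uniformly in $k\ge1$, and*
$$D_m^{\rm loc}\asymp L^m\left[\frac{(1+\log x)^b}{x}\right]^{d/\gamma}.$$

## IV. DETECTION WITH INFORMATION EXCHANGE

### A. A lower bound for all procedures

Let
$$J_k=q_1\,\mathbb E(\lambda_j-k)^+=q_1s^k/\rho .$$
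This is the information in one shared stream when the fault time of the neighbor is known.

**Theorem 3** (Centralized delay). *Let Assumptions VII.1 and VII.2 hold.*

*(a) On every graph, $D_m^{\rm cen}\ge(1-o(1))\Psi_m(NJ)$. Moreover $\Psi_m(NJ)\asymp L^m/x$.*

*(b) If every vertex has degree at least $N$, then $D_m^{\rm cen}=(1+o(1))\Psi_m(NJ)$.*

### B. A procedure that exchanges only alarms

Suppose every vertex has degree at least $N$, and let each vertex $i$ select a set $\partial i$ of $N$ neighbors. Put
$$\mathcal B=\{g_1>g_0\},\qquad \vartheta=\int_{\mathcal B}g_1-\frac{s\tau}2,\qquad c_0=\frac{s^2\tau^2}{2},\qquad c_1=1-e^{-c_0}.$$

The *voting rule* runs as follows. Let $U_i(n)$ be the set of members of $\partial i$ not flagged before time $n$. An unflagged vertex $i$ is flagged at time $n$ if
$$\#\{j\in U_i(n):Z^{ij}_n\in\mathcal B\}\ \ge\ \vartheta\,|U_i(n)|.\tag{3}$$
Denote this time by $\varphi_i$. Unlike the statistic of STIE, the threshold in (3) allows for neighbors that fail at the current step.

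Voting is used only while many subsystems are expected to survive. Let $K$ be the largest integer $n\ge0$ with $c_1Ns^n\ge2L$, and let $K=0$ if there is none. Let $\tilde\nu_i$ be the posterior rule of level $\alpha/2$ based on $X^i$ alone. Define
$$\bar\nu_i=\begin{cases}\varphi_i,&\varphi_i\le K,\\ \max(\tilde\nu_i,K+1),&\text{otherwise.}\end{cases}\tag{4}$$
Up to time $K$ the flags are the alarms, so (4) is an alarm exchange procedure.

### C. Performance analysis

**Theorem 4** (Alarm exchange). *Let Assumptions VII.1 and VII.2 hold, and let every vertex have degree at least $N$. For small $\alpha$, every $\bar\nu_i$ has level $\alpha$ and satisfies $D_m(\bar\nu_i)\le CL^m/x$.*

On an $N$-regular graph, (4) is therefore within a constant factor of the centralized optimum at all vertices simultaneously. Theorems 2–4 immediately give the following comparison.

**Corollary 1.** *Under Assumptions VII.1 and VII.2, on $N$-regular graphs,*
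$$D_m^{\rm loc}/D_m^{\rm cen}\asymp x^{1-d/\gamma}(1+\log x)^{bd/\gamma}.$$
*With alarm exchange or unlimited communication, bounded $D_m$ is achievable if and only if $N=\Omega(L^{1+m})$. Without communication it is achievable if and only if $N=\Omega(L^{1+m\gamma/d}(\log L)^b)$.*

**Remark 1.** For $N=1$, Theorem 3(a) bounds the mean delay of every procedure with false alarm probability $O(\alpha)$ below by (1), to first order. In the symmetric model considered here, the first order gain stated for STIE in [1, Theorem 5 and Remark 2] therefore cannot hold together with the $O(\alpha)$ false alarm bound stated there. For bounded log-likelihood ratios this already follows from [2]. Our proofs use no result of [1].

## V. EXAMPLES

**Gaussian streams.** Let $g_0=\mathcal N(0,1)$ and $g_1=\mathcal N(a,1)$, so that $q_0=a^2/2$ and $\log M(\theta)=\theta(q_0-d)+\theta^2q_0$. Put $y=q_0/d$. On regular graphs with alarm exchange, the degree needed for bounded mean delay has order $L^2$ for every $y>0$. Without communication its order is as follows.

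| Strength of a shared stream | Degree needed for bounded mean delay |
|---|---|
| $y>1$ | $L^2$ |
| $y=1$ | $L^2(\log L)^{1/2}$ |
| $1/3<y<1$ | $L^{2+(1-y)^2/(4y)}(\log L)^{3/2}$ |
| $y=1/3$ | $L^{7/3}(\log L)^{1/2}$ |
| $0<y<1/3$ | $L^{3-2y}$ |

For instance, take $y=1/4$ and the complete graph with $N=\lceil L^2\rceil$. Procedure (4) has bounded mean delay, while the best localized rule has mean delay of order $L^{1/3}$.

**Stars.** Let $G$ be a star centered at subsystem 1, and let $f_0=f_1$. The streams that subsystem 1 does not see contribute nothing to any likelihood ratio. The proof of Theorem 1 then applies unchanged to centralized rules. Taking $q_0<d$ and $N/L\to\infty$ shows that the degree condition in Theorems 3(b) and 4 cannot simply be dropped.

## VI. DISCUSSION

Under our assumptions, shared streams reduce the delay at first order once the degree is comparable to $L$. On regular graphs of much larger degree, communication improves the order of the delay exactly when $q_0\le d$. The alarm bit proposed in [1] captures all of that improvement up to a constant factor.

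We have not determined the best constant for alarm exchange procedures. Degrees exponential in $L$ and nongeometric priors are also outside our results.

## VII. PROOFS

### A. Technical assumptions

**Assumption VII.1.** *The parameter $\rho\in(0,1)$ and the four densities are fixed. The laws $f_0,f_1$ are equivalent, with $0\le q<\infty$. The laws $g_0,g_1$ are equivalent and distinct, with $\int g_0^{1-\theta}g_1^\theta<\infty$ for all real $\theta$.*

This covers Gaussian mean shifts and all bounded log-likelihood ratios.

**Assumption VII.2.** *As $\alpha\to0$, $\log N=o(L)$.*

The total number of vertices is unrestricted.

### B. Lemma 1 (Reduction to total evidence)

Let $W$ be a family of streams other than $X^1$. Let $\ell_{k,n}$ be the log-likelihood ratio of $\mathbb P_k$ to $\mathbb P_\infty$ for $W$ up to time $n$, and let $R_{k,n}$ be the same ratio for $X^1$. Write $D_m^W$ for the optimal delay at level $\alpha$ based on $(X^1,W)$. The posterior odds and the posterior rule are
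$$\Lambda_n=s^{-n}\sum_{k\le n}\pi(k)e^{R_{k,n}+\ell_{k,n}},\qquad \nu^W=\inf\Big\{n:\Lambda_n\ge\frac{1-\alpha}\alpha\Big\}.$$
Conditioning on the data at $\nu^W$ shows that this rule has level $\alpha$.

Let $H_k>0$ be numbers depending on $\alpha$ such that, for a constant $C_0$ and all $k\ge1$, $j\ge0$,
$$H_1\le C_0N,\qquad H_k\le C_0H_{k+1},\qquad H_{k+j}\le C_0s^jH_k.\tag{5}$$
Put $\kappa=\min\{k:H_k\le L\}$. Call $k=k(\alpha)\ge1$ *borderline* if $k-\kappa$ is bounded. By (5) and Assumption VII.2, a borderline $k$ satisfies $k=o(L)$ and $H_k=O(L)$. Below, $o_P$ refers to $\mathbb P_k$.

**Lemma 1.** *(i) $\Psi_m(H)\asymp L^ms^\kappa$.*

*(ii) Let $\mathcal G\supseteq\sigma(W)$ be a $\sigma$-field independent of $X^1$ under every $\mathbb P_k$, $k\le\infty$. Suppose $\mathbb P_k$ has density $e^{\ell_k}$ with respect to $\mathbb P_\infty$ on $\mathcal G$. If $\ell_k\le H_k+o_P(L)$ for every borderline $k$, then $D_m^W\ge(1-o(1))\Psi_m(H)$.*

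*(iii) We have $D_m(\nu^W)\le(1+o(1))\Psi_m(H)$ provided that:*

- *(A) $\ell_{k,n}\ge H_k-o_P(L)$ whenever $k$ is borderline and $\liminf(n-k)/L>0$;*
- *(B) for some constant $B$ and all small $\alpha$, $\mathbb E_ke^{-\ell_{k,k}/2}\le e^{-L}$ for every $k$ with $H_k\ge BL$.*

*Proof:* Write $t_k=(L-H_k)^+/(q+d)$.

(i) The terms of (2) with $k<\kappa$ vanish, which gives the upper bound. By (5), $H_{\kappa+j}\le L/2$ for some fixed $j$. That term gives the lower bound.

(ii) If $\nu$ has level $\alpha$, then
$$\alpha\ge\mathbb P(\nu\le n<\lambda_1)=s^n\,\mathbb P_\infty(\nu\le n).$$
Fix $\varepsilon>0$ and a borderline $k$ with $t_k\ge\varepsilon L$. Put
$$u=\lfloor t_k-\varepsilon L\rfloor+1,\quad n=k+u-1,\quad\delta=\varepsilon(q+d)/2,\quad z=qu+H_k+\delta L.$$
A change of measure gives
$$\mathbb P_k(\nu\le n)\le e^{z-L+dn}+\mathbb P_k(R_{k,n}+\ell_k>z).$$
The exponent equals $(q+d)(u-t_k)+\delta L+d(k-1)$, which is at most $-\delta L+o(L)$. Since $u=O(L)$, the law of large numbers gives $R_{k,n}=qu+o_P(L)$, so the last probability tends to zero.

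As $\varepsilon$ is arbitrary, $\mathbb E_k((\nu-k)^+)^m\ge t_k^m-o(L^m)$ for every borderline $k$, uniformly in $\nu$. Sum over $\kappa\le k\le\kappa+j$ with weights $\pi(k)$. The omitted part of (2) is at most $CL^ms^{\kappa+j}$. Using (i), let $\alpha\to0$ and then $j\to\infty$.

(iii) Let $u\ge1$ and $n=k+u-1$. Keeping only the $k$th term of $\Lambda_n$ shows that
$$\{\nu^W-k\ge u\}\subseteq\{du+R_{k,n}+\ell_{k,n}<L-\log\rho\}.\tag{6}$$
The Hellinger affinity $\mathbb E_ke^{-\ell_{k,n}/2}$ is nonincreasing in $n$ and at most 1. Also $\mathbb E_ke^{-R_{k,n}/2}\le1$. Markov's inequality and independence give
$$\mathbb P_k(\nu^W-k\ge u)\le\rho^{-1/2}e^{(L-du)/2}\,\mathbb E_ke^{-\ell_{k,k}/2}.\tag{7}$$
In particular, for every $W$ (including the empty family) and every $m'\ge1$,
$$\sup_k\mathbb E_k((\nu^W-k)^+)^{m'}\le C_{m'}L^{m'}.\tag{8}$$

Fix a large $j$ and split the values of $k$ into three ranges.

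If $k<\kappa-j$, then (5) and $H_{\kappa-1}>L$ imply $H_k\ge BL$. By (B) and (7), these $k$ contribute $O(e^{-L/2})$ to the delay. This is $o(L^ms^\kappa)$ because $\kappa=o(L)$.

The values $k>\kappa+j$ contribute at most $CL^ms^{\kappa+j}$, by (8).

For $|k-\kappa|\le j$, take $u=\lceil t_k+\varepsilon L\rceil$. By (A),
$$du+R_{k,n}+\ell_{k,n}\ge L+(q+d)\varepsilon L-o_P(L),$$
so the event in (6) has vanishing probability. The uniform integrability supplied by (8) then gives $\mathbb E_k((\nu^W-k)^+)^m\le t_k^m+o(L^m)$.

Add the three ranges and let $j\to\infty$. ∎

### C. Proof of Theorems 1 and 2

Lemmas 2 and 3 in the Appendix give $I_k\asymp a_{k-1}\asymp e^{-\gamma k}k^{-b}$, where $a_n$ is defined in Lemma 2. Since $\gamma\ge d$ and $b\ge0$, the sequence $H_k=NI_k$ satisfies (5).

Let $W$ consist of the $N$ shared streams of subsystem 1, and let $\mathcal G=\sigma(W)$. Under $\mathbb P_k$ these streams are independent with law $Q_k$. Thus $\ell_k$ has mean $H_k$, and its variance is at most $CH_k$ by Lemma 2(c). For borderline $k$ this gives $\ell_k=H_k+o_P(L)$, so Lemma 1(ii) applies.

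If $\liminf(n-k)/L>0$, Lemma 2(d) gives
$$\mathbb E_k(\ell_k-\ell_{k,n})^+\le Ns^{n-k+1}/\rho\to0,$$
which proves (A). By Lemma 2(b),
$$\mathbb E_ke^{-\ell_{k,k}/2}\le e^{-c_0Na_{k-1}}\le e^{-cH_k},$$
which proves (B). Theorem 1 follows from Lemma 1.

For Theorem 2 it remains to evaluate $s^\kappa$. If $\kappa=1$, then $N=O(L)$. If $\kappa>1$, then $H_\kappa\le L<H_{\kappa-1}\le C_0H_\kappa$. In both cases $e^{\gamma\kappa}\kappa^b\asymp x$. Hence $\kappa\asymp1+\log x$, and
$$s^\kappa=(e^{-\gamma\kappa})^{d/\gamma}\asymp\big[(1+\log x)^b/x\big]^{d/\gamma}.$$
Lemma 1(i) completes the proof. ∎

### D. Proof of Theorem 3

Let $W$ consist of all streams except $X^1$, and let $H_k=NJ_k$. Condition (5) holds and $s^\kappa\asymp1/x$. Thus $\Psi_m(NJ)\asymp L^m/x$.

**(a)** Let $\mathcal G$ be generated by $W$ and all $\lambda_j$, $j\ne1$. On this $\sigma$-field,
$$\ell_k=\sum_{j\sim1}\ \sum_{t\ge k}\mathbb I(\lambda_j>t)\,r(Z^{1j}_t).\tag{9}$$
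Under $\mathbb P_k$ the $N$ inner sums are independent with mean $J_k$. Each vanishes unless $\lambda_j>k$, so by memorylessness its second moment is at most $Cs^k$. Chebyshev's inequality gives $\ell_k=H_k+o_P(L)$ for borderline $k$, and Lemma 1(ii) applies.

**(b)** We verify the two conditions of Lemma 1(iii), using Lemma 4 of the Appendix.

*Condition (B).* Choose $B$ so that $H_k\ge BL$ implies $c_1Ns^k\ge3L$. All such $k$ satisfy $k\le(\log N)/d=o(L)$. The event $E=\{\varphi_1\le k\}$ depends only on $W$ up to time $k$. By Lemma 4,
$$\pi(k)\,\mathbb P_k(E^c)\le2e^{-3L},\qquad s^k\,\mathbb P_\infty(E)\le2e^{-3L}.$$
The Cauchy–Schwarz inequality on $E$ and on $E^c$ gives
$$\mathbb E_ke^{-\ell_{k,k}/2}\le\mathbb P_\infty(E)^{1/2}+\mathbb P_k(E^c)^{1/2}\le e^{-3L/2+o(L)}.$$

*Condition (A).* Let $k$ be borderline. Passing to subsequences, assume that $H_k/L$ converges. If the limit is zero, (A) follows from $\mathbb P_k(\ell_{k,n}<-z)\le e^{-z}$. Otherwise $Ns^k\asymp L$, and we construct an observable substitute for (9).

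Fix an integer $l\ge0$; constants may now depend on $l$ and on the subsequence. Run the voting rule on $G$ with vertex 1 deleted, each vertex selecting $N-1$ neighbors. For $k\le t\le k+l$, define
$$\mathcal C_t=\big\{j\sim1:\ \varphi_j>t,\ |U_j(t)|\ge\tfrac12(N-1)s^{t-1}\big\},\qquad Y=\sum_{t=k}^{k+l}\sum_{j\in\mathcal C_t}r(Z_t^{1j}).$$
The required size of $U_j(t)$ is at least $cL$.

Apply Lemma 4 to the neighbors of 1 and the vertices they select, at most $N^2$ vertices in all. Together with the binomial lower tail bound, it shows that $\mathcal C_t=\{j\sim1:\lambda_j>t\}$ for all these $t$, except with probability $O(N^2e^{-cL})=o(1)$. Outside this event, $Y$ is (9) truncated at $k+l$. As in (a),
$$Y=(1-s^{l+1})H_k+o_P(L)\qquad\text{under }\mathbb P_k.\tag{10}$$

Next we bound $\mathbb E_\infty e^Y$. Let $\zeta=\int g_1^2/g_0$ and $F_t=\#\{j\in\mathcal C_t:\lambda_j\le t\}$. Integrating out the edges at vertex 1 gives
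$$\mathbb E_\infty e^Y=\mathbb E\,\zeta^{F_k+\dots+F_{k+l}}.$$
Condition on the fault times and on the observations of the reduced graph before time $t$. If $\lambda_j\le t$, every edge at $j$ has density $g_1$ at time $t$, whatever errors occurred earlier. By Hoeffding's inequality and (3), the conditional probability that $j\in\mathcal C_t$ is then at most $e^{-cL}$.

Each edge observation at time $t$ enters at most two of these events. Finner's inequality [17] states that $\mathbb E\prod_jV_j\le\prod_j(\mathbb EV_j^2)^{1/2}$ when the $V_j$ are nonnegative functions of independent variables, each variable entering at most two of them. So the conditional expectation of $\zeta^{F_t}$ is at most
$$(1+\zeta^2e^{-cL})^{N/2}\le2$$
for small $\alpha$. Iterating over $t$ gives $\mathbb E_\infty e^Y\le2^{l+1}$.

For $n\ge k+l$ and $\delta>0$ we conclude that
$$\mathbb P_k(\ell_{k,n}<Y-\delta L)\le e^{-\delta L}\,\mathbb E_ke^{Y-\ell_{k,n}}\le2^{l+1}e^{-\delta L}\to0.$$
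Since $l$ and $\delta$ are arbitrary, this and (10) prove (A). ∎

### E. Proof of Theorem 4

Let $E_i$ be the event $\varphi_i\wedge(K+1)\ne\lambda_i\wedge(K+1)$. It is empty if $K=0$. Otherwise Lemma 4 gives $\mathbb P(E_i)\le2\alpha^2$ for small $\alpha$. A false alarm requires $E_i$ or $\tilde\nu_i<\lambda_i$, so its probability is at most $2\alpha^2+\alpha/2\le\alpha$.

The delay is zero on $E_i^c\cap\{\lambda_i\le K\}$. Hence
$$(\bar\nu_i-\lambda_i)^+\le(\tilde\nu_i-\lambda_i)^+\,\mathbb I(\lambda_i>K)+\big[K+(\tilde\nu_i-\lambda_i)^+\big]\mathbb I(E_i).$$
Apply (8) with empty $W$ and level $\alpha/2$, using Cauchy–Schwarz and $K=o(L)$ for the second term. This gives
$$D_m(\bar\nu_i)\le CL^m(s^K+\alpha).$$
The definition of $K$ gives $s^K\le C/x$, and Assumption VII.2 gives $\alpha=o(1/x)$. ∎

## APPENDIX

### A. Lemma 2

Consider one shared stream $Z$ of subsystem 1, and let $\eta$ be the fault time of the neighbor. Put $p_n=\mathbb P_\infty(\eta>n\mid Z_1,\dots,Z_n)$. Let $h_k=\log(dQ_k/dQ_\infty)$, and let $h_{k,n}$ be the same ratio for the first $n$ observations. Let $S_n$ be a random walk with $S_0=0$ and steps distributed as $\xi=r(Z)+d$, where $Z\sim g_0$. Note that $M(\theta)=\mathbb Ee^{-\theta\xi}$. Set $A_n=\sum_{i=0}^ne^{S_i}$.

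**Lemma 2.** *Let $a_n=\mathbb E_\infty p_n^2$. Uniformly in $k$ and $n$:*

*(a) $a_n\asymp s^n\,\mathbb E[1/A_n]$.*

*(b) $I_k\asymp a_{k-1}$ and $\mathbb E_ke^{-h_{k,k}/2}\le1-c_0a_{k-1}$.*

*(c) $\mathbb E_kh_k^2\le CI_k$.*

*(d) $\mathbb E_k(h_k-h_{k,n})^+\le s^{n-k+1}/\rho$ for $n\ge k$.*

*Proof:* As mixtures over the change time of $Z$, the laws $Q_k$ and $Q_\infty$ give the same weight to each time before $k$. They give weights $s^{k-1}$ and $\rho s^{k-1}$ to time $k$, and $Q_k$ gives no weight to later times. Therefore
$$Q_k\le Q_\infty/\rho .\tag{11}$$
In particular $h_k$ exists and $h_k\le-\log\rho$.

(a) By Bayes' formula,
$$p_n=\frac1{1+O_n},\qquad O_n=\rho\sum_{j=1}^n\prod_{t=j}^ne^{r(Z_t)+d}.\tag{12}$$
Now $a_n=\mathbb E_\infty[p_n\mathbb I(\eta>n)]$. Given $\eta>n$, the first $n$ observations are i.i.d. with density $g_0$. Reversing their order gives
$$a_n=s^n\,\mathbb E\Big[\Big(1+\rho\sum_{i=1}^ne^{S_i}\Big)^{-1}\Big].$$
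This proves (a), and also shows that $a_{n+1}\le sa_n$.

(b) Under $Q_\infty$, the conditional density of $Z_n$ given the past is
$$\bar g_n=sp_{n-1}g_0+(1-sp_{n-1})g_1 .$$
Under $Q_k$ it is $\bar g_n$ for $n<k$ and $g_1$ for $n\ge k$. The total variation distance between $g_1$ and $\bar g_k$ is $s\tau p_{k-1}$, so their Hellinger affinity is at most $1-c_0p_{k-1}^2$. Averaging proves the affinity bound. Jensen's inequality then gives $I_k\ge\mathbb E_kh_{k,k}\ge2c_0a_{k-1}$.

For the reverse inequality, $\bar g_n\ge\rho g_1$ implies
$$D(g_1\|\bar g_n)\le\int\frac{(g_1-\bar g_n)^2}{\bar g_n}\le\frac{p_{n-1}^2}\rho\int\frac{(g_1-g_0)^2}{g_1}=Cp_{n-1}^2 .$$
By the chain rule for divergence and (11),
$$I_k\le C\sum_{n\ge k}\mathbb E_kp_{n-1}^2\le\frac C\rho\sum_{n\ge k}a_{n-1}\le\frac C{\rho^2}\,a_{k-1}.$$

(c) On $z\le-\log\rho$ we have $z^2\le C(e^{-z}-1+z)$. Substitute $z=h_k$ and use $\mathbb E_ke^{-h_k}\le1$.

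(d) Given the first $n\ge k$ observations, the future is i.i.d. with density $g_1$ under $Q_k$. Under $Q_\infty$ it is a mixture giving that law weight at least $1-p_n$. Hence, by (12),
$$h_k-h_{k,n}\le-\log(1-p_n)\le\frac1{O_n}\le\frac1\rho\prod_{t=k}^ne^{-r(Z_t)-d}.$$
Take expectations, using $\int e^{-r}g_1=1$. ∎

### B. Lemma 3

The quantity $v_n=\mathbb E[1/A_n]$ is the probability that a branching process with geometric offspring laws of random means $e^{-\xi_i}$ survives $n$ generations. The following estimate belongs to that theory [11]–[14]. In the proof, the telescoping in Case 2 follows an idea of Molchan [15], and the use of Spitzer's identity is standard.

**Lemma 3.** *Uniformly in $n\ge0$, $v_n\asymp\mu^n(n+1)^{-b}$.*

*Proof:* We use only that $\xi$ is nondegenerate and has all exponential moments. Let $T_n=\max_{0\le i\le n}S_i$.

*Case 1: $M'(0)>0$.* The drift is negative, so $1\le A_n\uparrow A_\infty<\infty$ almost surely. Hence $v_n\asymp1$.

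*Case 2: $M'(0)=0$.* We have $T_n\le\log A_n\le T_n+\log(n+1)$. Kac's formula $\mathbb ET_n=\sum_{j\le n}\mathbb ES_j^+/j$ (see [16]) and the central limit theorem give $\Phi_n:=\mathbb E\log A_n\sim c\sqrt n$ with $c>0$.

Write $A_n=1+e^{\xi_1}A'_{n-1}$, where $A'_{n-1}$ is a copy of $A_{n-1}$ independent of $\xi_1$. Since $\mathbb E\xi_1=0$,
$$\Phi_n-\Phi_{n-1}=\mathbb E\big[-\log(1-1/A_n)\big]=\mathbb E\log\big(1+e^{-\xi_1}/A'_{n-1}\big).$$
These increments are nonincreasing. They therefore lie between $(\Phi_{4n}-\Phi_n)/(3n)$ and $\Phi_n/n$, and have order $n^{-1/2}$. The display also places them between $v_n$ and $M(1)v_{n-1}$. Hence $v_n\asymp(n+1)^{-1/2}$.

*Case 3: $M'(1)\le0$.* Here $\mu=M(1)$. Tilting each step by $e^{-\xi}/M(1)$ gives
$$v_n=\mu^n\,\tilde{\mathbb E}\Big[\Big(\sum_{i=0}^ne^{-(S_n-S_i)}\Big)^{-1}\Big].$$
After time reversal this is the same functional for a walk with steps $-\xi$, whose tilted mean is $M'(1)/M(1)\le0$. Apply Case 1 or Case 2.

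*Case 4: $M'(0)<0<M'(1)$.* Let $\theta\in(0,1)$ minimize $M$, and tilt each step by $e^{-\theta\xi}/\mu$. The tilted walk is centered, and
$$\mathbb Ee^{-S_j^+}=\mu^j\,\tilde{\mathbb E}e^{\theta S_j-S_j^+}\asymp\mu^jj^{-1/2}.$$
Indeed, $e^{\theta z-z^+}$ is positive and decays exponentially in both directions. By the Berry–Esseen theorem, every unit interval has tilted probability $O(j^{-1/2})$, and a sufficiently long fixed interval has probability at least $cj^{-1/2}$.

Put $u_n=\mathbb Ee^{-T_n}$. Spitzer's identity [16], read as an identity of power series, says that
$$\sum_{n\ge0}u_n\mu^{-n}z^n=\exp\Big(\sum_{j\ge1}\beta_jz^j\Big),\qquad\beta_j=\frac{\mathbb Ee^{-S_j^+}}{j\mu^j}\asymp j^{-3/2}.$$
The $n$th coefficient is at least $\beta_n$. In any sum of $l$ indices equal to $n$, one index is at least $n/l$. So the $l$-fold convolution of $\beta$ at $n$ is at most $Cl^{5/2}n^{-3/2}(\sum_j\beta_j)^{l-1}$. Dividing by $l!$ and summing gives
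$$u_n\asymp\mu^n(n+1)^{-3/2}.$$

Clearly $v_n\le u_n$. For the converse, let $T'_{n-i}=\max_{i\le t\le n}(S_t-S_i)$, which is independent of $T_i$. Since $T_n\ge T_i$ and $T_n\ge S_i+T'_{n-i}$,
$$\mathbb E[e^{-2T_n}A_n]=\sum_{i=0}^n\mathbb Ee^{S_i-2T_n}\le\sum_{i=0}^nu_iu_{n-i}\le Cu_n.$$
By Cauchy–Schwarz, $u_n^2\le v_n\,\mathbb E[e^{-2T_n}A_n]\le Cv_nu_n$. Hence $v_n\asymp u_n$. ∎

### C. Lemma 4

Say that vertex $i$ is *correct through time $n$* if $\varphi_i\wedge(n+1)=\lambda_i\wedge(n+1)$.

**Lemma 4.** *Run the voting rule on a graph in which each vertex selects $N$ neighbors. If $z=c_1Ns^n\ge d^{-1}\log(2N+2)$, then each vertex is correct through time $n$ with probability at least $1-2e^{-z}$.*

*Proof:* Define the ideal vote at $(i,t)$ to be (3) with $U_i(t)$ replaced by $U^\circ=\{j\in\partial i:\lambda_j\ge t\}$. Say that it errs if $\lambda_i\ge t$ and its outcome differs from $\mathbb I(\lambda_i=t)$.

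Given $U^\circ$ and $\lambda_i$, the indicators counted by the ideal vote are independent. Their mean is $\vartheta+s\tau/2$ if $\lambda_i=t$. If $\lambda_i>t$, each $j\in U^\circ$ survives step $t$ with probability $s$, so their mean is $\vartheta-s\tau/2$. Since $|U^\circ|$ is binomial with parameters $N$ and $s^{t-1}$, Hoeffding's inequality bounds the error probability by
$$\mathbb Ee^{-c_0|U^\circ|}=(1-c_1s^{t-1})^N\le e^{-c_1Ns^t}.$$

Suppose that $i$ and all members of $\partial i$ are correct through $t-1$, and that the ideal vote at $(i,t)$ does not err. Then $i$ is correct through $t$. So the largest probability $e_t$ of being incorrect through $t$, over all vertices, satisfies $e_0=0$ and
$$e_t\le(N+1)e_{t-1}+e^{-c_1Ns^t}.$$
Using $e^{du}\ge1+du$, we obtain
$$e_n\le\sum_{u\ge0}(N+1)^u\exp(-ze^{du})\le e^{-z}\sum_{u\ge0}\big[(N+1)e^{-dz}\big]^u\le2e^{-z}.\qquad∎$$
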